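# How Many Separable Convex Inequalities Does a Convex Constraint Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Separable convex constraints have duality properties that general convex constraints lack. We ask how many of them are needed to replace a given convex constraint up to a prescribed error, in fixed dimension and without auxiliary variables.

We prove that the worst-case uniform error in approximating a 1-Lipschitz convex function on $[-1,1]^n$, $n\ge2$, by a maximum of $m$ separable convex functions has the exact order $m^{-1/n-1/(n-1)}$. The classical order for affine pieces is $m^{-2/n}$. For compact convex subsets of $[-1,1]^n$, $n\ge3$, the worst-case Hausdorff error of $m$ separable convex inequalities has the exact order $m^{-1/(n-1)-1/(n-2)}$. Both lower bounds persist for sums of convex ridge functions in any fixed finite set of directions. For functions, the exponent cannot be improved even if every piece chooses its own linear coordinates.

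**Keywords** separable convex programming · convex inequality system · approximation of convex bodies · ridge function

**Mathematics Subject Classification** 90C25 · 52A27 · 41A25

## 1 Introduction

Separability allows parts of linear programming duality to be extended to nonlinear problems. In [1], Tseng shows that feasible separable convex programs have no duality gap. In [2], Jeyakumar and Li characterize the separable convex systems for which Lagrange multipliers exist for all convex objectives. In [3], Suzuki and Kuroiwa obtain an exact Lagrange-type duality theorem for one separable convex constraint, with no qualification.

To pass from one constraint to several, Section 3 of [3] asserts that a finite maximum of separable convex functions is separable. The function $\max\{x_1-x_2,x_2-x_1\}$ shows that this is false. The theorems of [3] concern one constraint and are unaffected, but a question arises. Since every real-valued convex function is a supremum of separable ones, how much does a maximum of $m$ of them express? In particular, do $m$ separable convex inequalities describe convex sets substantially better than $m$ linear inequalities?

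For affine pieces the answer is classical. By the work of Dudley [4] and of Bronshtein and Ivanov [5], the worst-case error has order $m^{-2/(n-1)}$ for convex bodies of bounded diameter in $\mathbb R^n$. The corresponding order for Lipschitz convex functions on a cube is $m^{-2/n}$. In [6], Gaubert, McEneaney and Qu find the same barrier for max-plus approximation by quadratics with a common Hessian. In [7], Akian, Gaubert, Liu and Qi approximate value functions by suprema of separable functions, which need not be convex. We know of no earlier determination of the rate for separable convex pieces.

Put
$$\alpha(n):=\frac1n+\frac1{n-1}.$$
We prove that the worst-case order is $m^{-\alpha(n)}$ for 1-Lipschitz convex functions on $[-1,1]^n$, $n\ge2$, and $m^{-\alpha(n-1)}$ for compact convex subsets of $[-1,1]^n$, $n\ge3$. The upper and lower bounds agree up to constants depending on $n$.

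One might expect separability to save a whole dimension and give $m^{-2/(n-1)}$ for functions. This bound does hold if the function is strongly convex, or if the pieces may be nonconvex. In general, exactly half of that gain in the exponent is available.

Section 2 fixes notation and lists the known results that we use. Section 3 proves the upper bounds, and Section 4 proves matching lower bounds. Section 5 treats pieces that choose their own directions, compares related approximation problems, and gives an example.

## 2 Preliminaries

Let $Q:=[-1,1]^n$, let $B$ be the closed unit ball of the Euclidean norm $\|\cdot\|$, let $e_1,\dots,e_n$ be the standard basis, and let $\mathbf 1:=(1,\dots,1)$. The volume, the polar and the support function of a set $A$ are denoted by $|A|$, $A^\circ$ and $\delta_A^*$. The Hausdorff distance is $d_H$. For a proper convex function $f$, we write $f^*$ for its conjugate and
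$$\partial_\varepsilon f(x):=\{p:\langle p,x\rangle-f^*(p)\ge f(x)-\varepsilon\}.$$
Positive constants $c,C$ may change from line to line. They depend only on the dimension unless stated otherwise.

Let $\mathcal F_n$ be the set of 1-Lipschitz convex functions on $\mathbb R^n$. Every 1-Lipschitz convex function on $Q$ extends to a member of $\mathcal F_n$. Let $\mathcal K_n$ be the set of nonempty compact convex subsets of $Q$.

For a finite set $W\subset\mathbb R^n\setminus\{0\}$, let $\mathcal R(W)$ consist of the functions
$$g(x)=\lambda(x)+\sum_{w\in W}h_w(\langle w,x\rangle),$$
where $\lambda$ is affine and each $h_w:\mathbb R\to\mathbb R$ is convex. The terms of the sum are called convex ridge functions. The separable convex functions form the class $\mathcal S:=\mathcal R(\{e_1,\dots,e_n\})$. Let $\mathcal R_N$ be the union of the classes $\mathcal R(W)$ over all $W$ with at most $N$ elements. Each of these classes is preserved by adding affine functions, by multiplying by positive numbers, and by substitutions $x\mapsto x_0+\rho x$ with $\rho>0$.

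For such a class $\mathcal G$, define
$$E_m(f,\mathcal G):=\inf_{g_1,\dots,g_m\in\mathcal G}\ \max_{x\in Q}\Big|f(x)-\max_i g_i(x)\Big|,$$
$$H_m(K,\mathcal G):=\inf_{g_1,\dots,g_m\in\mathcal G}d_H\big(K,\{x\in\mathbb R^n:\forall i,\ g_i(x)\le0\}\big),$$
where only consistent systems are admitted. We count pieces or inequalities, and place no limit on the complexity of the functions $h_w$.

For nonempty compact convex sets $K$ and $A$,
$$d_H(K,A)=\sup_{f\in\mathcal F_n}\Big|\min_Kf-\min_Af\Big|,$$
and linear objectives attain the supremum. Thus $H_m$ measures how well one system of $m$ constraints can reproduce the optimal values of all these programs.

We use the following known results.

**Theorem 2.1**

(i) *([8, Theorem XI.2.1.1]) If $f$ is real-valued and convex and $\varepsilon>0$, then $\partial_\varepsilon f(x)$ is compact and convex, with support function*
$$h\mapsto\inf_{t>0}\frac{f(x+th)-f(x)+\varepsilon}{t}.$$

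(ii) *(Consequences of John's theorem [9]) Every convex body $A$ contains an ellipsoid of volume at least $c|A-A|$. Every convex body $U=-U$ satisfies $|U||U^\circ|\ge c$.*

(iii) *(The $\varepsilon$-net theorem [10] for ellipsoids) For a cube $R$ and $0<\nu\le1/2$, there is a set of at most $C\nu^{-1}\log\nu^{-1}$ points that meets every ellipsoid $E\subset R$ with $|E|\ge\nu|R|$.*

## 3 Upper Bounds for Separable Convex Approximation

In this section $n\ge2$. An affine minorant corresponds to a point in the space of slopes. The first lemma shows that a whole axis-parallel segment of slopes costs only one separable convex function.

**Lemma 3.1** *Let $f$ be a proper convex function with real-valued conjugate, and let $\Lambda$ be a compact segment parallel to a coordinate axis. Then*
$$f_\Lambda(x):=\max_{p\in\Lambda}\{\langle p,x\rangle-f^*(p)\}$$
*belongs to $\mathcal S\cap\mathcal R_1$ and satisfies $f_\Lambda\le f$. If $\Lambda$ meets $\partial_\varepsilon f(x)$, then $f_\Lambda(x)\ge f(x)-\varepsilon$.*

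*Proof* All coordinates of $p$ but one are constant on $\Lambda$. Hence $f_\Lambda$ is a linear function plus a real-valued convex function of one coordinate. The inequalities follow from the definitions. □

For a real-valued convex $f$ and $\varepsilon>0$, put
$$U(x):=\{h:f(x+h)+f(x-h)-2f(x)\le\varepsilon\}.$$
This is a closed symmetric convex neighborhood of $0$, and a functional version of a Macbeath region. The next lemma adapts the covering property of these regions [11] and the use of volume products in polytope approximation by Arya, da Fonseca and Mount [12].

**Lemma 3.2** *For each $x$, let $\lambda_x$ be an affine minorant of $f$ with $\lambda_x(x)=f(x)$. Then the following hold:*

(i) *if $x+\frac12U(x)$ meets $y+\frac12U(y)$, then $\lambda_y(x)\ge f(x)-3\varepsilon$;*

(ii) *if $U(x)$ is bounded, then $\partial_\varepsilon f(x)$ contains an ellipsoid of volume at least $c\varepsilon^n/|U(x)|$.*

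*Proof* (i) We have $0\le f-\lambda_x\le\varepsilon$ on $x+U(x)$, and likewise for $y$. Let $z=x+h/2$, with $h\in U(x)$, be a common point. The affine function $\ell:=\lambda_x-\lambda_y$ satisfies
$$\ell(z)\le f(z)-\lambda_y(z)\le\varepsilon,\qquad \ell(x+h)\ge\lambda_x(x+h)-f(x+h)\ge-\varepsilon.$$
Hence $\ell(x)=2\ell(z)-\ell(x+h)\le3\varepsilon$.

(ii) Put $A:=\partial_\varepsilon f(x)$. Let $h$ be a boundary point of $U(x)$, and let $\psi(t):=(f-\lambda_x)(x+th)$. Then $\psi$ is convex and nonnegative, $\psi(0)=0$, and $\psi(1)+\psi(-1)=\varepsilon$. For all $t>0$,
$$\frac{\psi(\pm t)+\varepsilon}{t}\ge\psi(\pm1).$$
For $t\ge1$ this follows from convexity, and for $t\le1$ from $\psi(\pm1)\le\varepsilon$. By Theorem 2.1 (i), $\delta_A^*(h)+\delta_A^*(-h)\ge\varepsilon$. Therefore $A-A\supset\varepsilon U(x)^\circ$, and Theorem 2.1 (ii) applies. □

The next lemma is due to Har-Peled and Jones [13, Theorem 4.4], whose construction uses axis-parallel lines. Since the directions of the lines matter here, we include a short proof.

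**Lemma 3.3** *For $0<\rho\le1$, there is a family of at most $C\rho^{1-n}$ axis-parallel lines such that every ellipsoid $E\subset Q$ with $|E|\ge\rho^n|B|$ meets one of them.*

*Proof* By shrinking $E$, assume that its semi-axes $s_1\ge\dots\ge s_n$ have product $\rho^n$. Choose the integer $k\ge0$ with $2^k\rho\le s_1<2^{k+1}\rho$. Then $2^k\rho\le\sqrt n$ and $s_n\le2^{-k/(n-1)}\rho$.

A unit vector along the shortest axis has a coordinate, say the $j$th, of absolute value at least $n^{-1/2}$. Let $E'$ be the projection of $E$ along $e_j$. By considering the central section spanned by the other axes, we see that $E'$ has $(n-1)$-dimensional volume at least $c2^{k/(n-1)}\rho^{n-1}$.

The diameter of $E'$ is at most $\ell:=2^{k+2}\rho$. Hence $E'$ lies in a cube of side $2\ell$ with vertices in $\ell\mathbb Z^{n-1}$, and fills a fraction at least $c2^{k/(n-1)-k(n-1)}$ of it. At most $C\ell^{1-n}$ such cubes meet $[-1,1]^{n-1}$. Apply Theorem 2.1 (iii) in each of them, and draw lines parallel to $e_j$ through the resulting points. Over all $j$ and all admissible $k$, the number of lines is at most
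$$C\rho^{1-n}\sum_{k\ge0}(k+1)2^{-k/(n-1)}\le C\rho^{1-n}.\qquad\square$$

**Theorem 3.1** *Let $n\ge2$, $f\in\mathcal F_n$ and $0<\varepsilon\le1$. There are at most $C\varepsilon^{-1/\alpha(n)}$ functions $g_i\in\mathcal S\cap\mathcal R_1$ such that $f-\varepsilon\le\max_ig_i\le f$ on $Q$. In particular,*
$$E_m(f,\mathcal S)\le Cm^{-\alpha(n)}.$$

*Proof* We apply the lemmas to $\tilde f:=f+\frac\varepsilon2\|\cdot\|^2$, whose conjugate is real-valued. For this function $U(x)\subset B$. Moreover, if $x\in Q$ and $p\in\partial_\varepsilon\tilde f(x)$, then
$$\|p\|\le\max_{h\in B}\tilde f(x+h)-\tilde f(x)+\varepsilon\le\sqrt n+3.$$
Put $a:=\varepsilon^{(n-1)/(2n-1)}$ and $Q_1:=\{x\in Q:|U(x)|\ge a^n\}$.

The sets $y+\frac12U(y)$, $y\in Q_1$, lie in $2Q$ and have volume at least $(a/2)^n$. A maximal disjoint family of them has at most $(8/a)^n$ members. By Lemma 3.2 (i), the maximum of the corresponding affine minorants $\lambda_y$ is at least $\tilde f-3\varepsilon$ on $Q_1$.

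If $x\in Q\setminus Q_1$, then $\partial_\varepsilon\tilde f(x)$ contains an ellipsoid of volume at least $c(\varepsilon/a)^n$. By Lemma 3.3, after rescaling, at most $C(a/\varepsilon)^{n-1}$ axis-parallel segments suffice to meet all these sets. By Lemma 3.1, the maximum of the corresponding minorants is at least $\tilde f-\varepsilon$ on $Q\setminus Q_1$.

The two counts balance, since
$$a^{-n}=(a/\varepsilon)^{n-1}=\varepsilon^{-1/\alpha(n)}.$$
After subtracting $n\varepsilon/2$ from every piece, the maximum lies between $f-(3+n/2)\varepsilon$ and $f$ on $Q$. Rescaling $\varepsilon$ proves the first assertion. The second follows, using $E_m(f,\mathcal S)\le\sqrt n$ for small $m$. □

**Theorem 3.2** *Let $K\in\mathcal K_n$. If $n=2$, then $K$ is the solution set of four separable convex inequalities. If $n\ge3$, then*
$$H_m(K,\mathcal S)\le Cm^{-\alpha(n-1)}.$$

*Proof* For $1\le j\le n$ and $s=\pm1$, put
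$$\psi_{j,s}(x):=\max\{\langle w,x\rangle-\delta_K^*(w):\|w\|_\infty=1,\ w_j=s\}.$$
These functions are nonpositive on $K$, and $\operatorname{dist}(x,K)\le\max_{j,s}\psi_{j,s}(x)$ for $x\notin K$. Each is the sum of $sx_j$ and a $\sqrt n$-Lipschitz convex function of the other $n-1$ coordinates. This settles the case $n=2$.

For $n\ge3$, approximate each of these functions of $n-1$ variables from below within $\varepsilon$ by Theorem 3.1. Add $sx_j$ to each piece and require the result to be nonpositive. Together with $\pm x_j\le1$, we obtain at most $C\varepsilon^{-1/\alpha(n-1)}$ separable convex inequalities whose solution set lies between $K$ and $K+\varepsilon B$. For small $m$, use the single inequality $\|x\|^2\le n$. □

## 4 Matching Lower Bounds

We construct a function that is itself separable, but becomes as hard as possible after a fixed linear change of variables. Its gradient is obtained by inserting a zero digit in a different place in each coordinate.

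Fix integers $d\ge2$ and $b\ge2$, and put
$$q:=\frac1{4b},\qquad r:=\frac{q^{d-1}}4,\qquad \varepsilon_b:=\frac{qr^2}5,\qquad M:=b^{d(d-1)}.$$
Then
$$\varepsilon_b=\frac{4^{1-2d}}{80}\,M^{-\alpha(d)}.\tag{1}$$
Let $X$ be the set of numbers $\sum_{t=1}^{d-1}a_tq^t$ with digits $a_t\in\{0,\dots,b-1\}$. We have
$$\sum_{s>t}(b-1)q^s\le q^t/4.\tag{2}$$
Hence the digits are unique, $X$ is ordered lexicographically, $X\subset[0,1/4]$, and distinct points of $X$ are at least $q^{d-1}=4r$ apart. The set $P:=X^d$ has $M$ points.

For $1\le i\le d$ and $x=\sum_t a_tq^t\in X$, define
$$\sigma_i(x):=\sum_{t<i}a_tq^t+\sum_{t\ge i}a_tq^{t+1}=qx+(1-q)\sum_{t<i}a_tq^t\in[0,1/4].$$
The last sum is nondecreasing in $x$. Thus, for $x<y$ in $X$,
$$\sigma_i(y)-\sigma_i(x)\ge q(y-x),\quad\text{with equality if }i=1.\tag{3}$$

Extend $\sigma_i$ to a continuous nondecreasing function on $\mathbb R$ as follows. It is constant on each interval $[x-r,x+r]$, $x\in X$, and affine between consecutive intervals. On the two remaining half-lines it has slope $q$ until it reaches $-1$ or $1$, and is constant from there on. Put
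$$F(z):=\sum_{i=1}^d\int_0^{z_i}\sigma_i(t)\,dt.$$
The function $F$ is convex and differentiable, $F(0)=0$, and $\|\nabla F\|_\infty\le1$. From now on, $\lambda_x$ is the tangent affine function of $F$ at $x$.

**Lemma 4.1** *For $x,y\in P$, the following hold:*

(i) *$F(z)=\lambda_x(z)$ if $\|z-x\|_\infty\le r$;*

(ii) *$F(z)\ge\lambda_x(z)+\frac{qr}4\|z-x\|_\infty$ if $\|z-x\|_\infty\ge2r$;*

(iii) *$F(x+se_1)\le\lambda_x(x+se_1)+qs^2$ for all $s\in\mathbb R$;*

(iv) *$\|\nabla F(y)-\nabla F(x)-\gamma\mathbf 1\|_\infty\ge\frac q5\|y-x\|_\infty$ for all $\gamma\in\mathbb R$.*

*Proof* (i) This is part of the construction.

(ii) By (3), $\sigma_i$ has slope at least $q$ at distances between $r$ and $2r$ from $x_i$. The $i$th summand of $F-\lambda_x$ is therefore at least $qr^2/2$ at $x_i\pm2r$. It is convex, nonnegative, and zero at $x_i$. Hence it is at least $qr|z_i-x_i|/4$ whenever $|z_i-x_i|\ge2r$.

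(iii) Between consecutive points of $X$ at distance $\ell\ge4r$, the slope of $\sigma_1$ is at most $q\ell/(\ell-2r)\le2q$. Thus $\sigma_1$ is $2q$-Lipschitz.

(iv) Let $x\ne y$. Subtracting digit by digit, write
$$\Delta_i:=\sigma_i(y_i)-\sigma_i(x_i)=\sum_{s=1}^d\beta_{is}q^s,$$
where $\beta_{is}\in\mathbb Z$, $|\beta_{is}|\le b-1$ and $\beta_{ii}=0$. Let $t$ be the least index for which $\nu:=\max_i|\beta_{it}|$ is positive. By (2),
$$|\Delta_t|\le q^t/4,\qquad\max_i|\Delta_i|\ge(\nu-1/4)q^t.$$
Hence $\|\Delta-\gamma\mathbf 1\|_\infty\ge\frac12(\nu-\frac12)q^t\ge\nu q^t/4$.

In $y_i-x_i$, the digit difference $\beta_{is}$ has weight $q^s$ or $q^{s-1}$. Therefore $q\|y-x\|_\infty\le(\nu+\frac14)q^t\le5\nu q^t/4$. The two estimates give (iv). □

Put $\theta:=10^{-4}/d$. We call a function on $\mathbb R^{d+1}$ *aligned* if it belongs to some $\mathcal R(W)$ with $\|w-(\mathbf 1,0)\|_1\le\theta$ for all $w\in W$. Aligned functions on $\mathbb R^d$ are defined in the same way, with $\mathbf 1$ in place of $(\mathbf 1,0)$. If $g$ is aligned on $\mathbb R^d$, then $g(z)-t$ is aligned on $\mathbb R^{d+1}$. Define
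$$K_b:=\{(z,t):\|z\|_\infty\le3d,\ F(z)\le t\le5d^2\},\qquad \hat x:=(x,F(x)-\varepsilon_b)\quad(x\in P).$$
Note that $|F|\le3d^2$ on $[-3d,3d]^d$. The following lemma is the main step.

**Lemma 4.2** *If $G$ is aligned and $G\le0$ on $K_b$, then $G(\hat x)>0$ for at most one $x\in P$.*

*Proof* Write $G=\text{const}+\langle w_0,\cdot\rangle+\sum_{j\ge1}h_j(\langle w_j,\cdot\rangle)$, where $\|w_j-(\mathbf 1,0)\|_1\le\theta$ for $j\ge1$. Suppose that $G(\hat x)>0$. Choose $\xi_j\in\partial h_j(\langle w_j,\hat x\rangle)$, and put
$$p:=\nabla F(x),\qquad(v,-\mu):=w_0+\sum_j\xi_jw_j,$$
$$R_j(t):=h_j(\langle w_j,\hat x\rangle+t)-h_j(\langle w_j,\hat x\rangle)-\xi_jt.$$
Each $R_j$ is convex and nonnegative, and $R_j(0)=0$.

For $\|u\|_\infty\le2d$, let $Y(u):=(u,F(x+u)-F(x)+\varepsilon_b)$. Then $\hat x+Y(u)\in K_b$, so $G(\hat x+Y(u))<G(\hat x)$. This means that
$$0\le\sum_jR_j(\langle w_j,Y(u)\rangle)<\mu\big(F(x+u)-F(x)+\varepsilon_b\big)-\langle v,u\rangle.\tag{4}$$
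Taking $u=0$, and then $u=\pm re_i$, we obtain from Lemma 4.1 (i) that
$$\mu>0,\qquad\|v-\mu p\|_\infty\le\mu\varepsilon_b/r.\tag{5}$$

Suppose that also $G(\hat y)>0$ for some $y\in P\setminus\{x\}$. Denote the corresponding quantities by $\xi_j',p',v',\mu'$. They satisfy (5) too. By symmetry, assume that $\mu'\le\mu$. Put
$$D:=\|y-x\|_\infty\in[4r,1/4],\qquad s:=8dD\in[r,2d].$$

We first bound the changes of the $\xi_j$. For $u=\pm se_1$, Lemma 4.1 (iii) and (5) show that the right side of (4) is at most
$$\mu(qs^2+\varepsilon_b+s\varepsilon_b/r)\le2\mu qs^2.$$
Since $\|Y(\pm se_1)\|_\infty\le2s$, we have $\pm\langle w_j,Y(\pm se_1)\rangle\ge s-2\theta s\ge s/2$. Each $R_j$ is monotone on either side of $0$, so
$$\sum_j\big(R_j(s/2)+R_j(-s/2)\big)\le4\mu qs^2.$$
The number $t_j:=\langle w_j,\hat y-\hat x\rangle$ satisfies $|t_j|\le(1+\theta)dD\le s/4$, and $\xi_j'-\xi_j\in\partial R_j(t_j)$. The subgradient inequality gives
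$$\frac s4|\xi_j'-\xi_j|\le R_j(s/2)+R_j(-s/2).$$
Consequently,
$$\sum_j|\xi_j'-\xi_j|\le16\mu qs=128d\,\mu qD.$$

Now put $\gamma:=\sum_j(\xi_j'-\xi_j)$. The vector
$$(v'-v-\gamma\mathbf 1,\ \mu-\mu')=\sum_j(\xi_j'-\xi_j)\big(w_j-(\mathbf 1,0)\big)$$
has maximum norm at most $128d\theta\mu qD\le\mu qD/50$. Use this estimate, (5) at both points, and $\|p'\|_\infty\le1$ in the identity
$$\mu(p'-p)-\gamma\mathbf 1=(\mu-\mu')p'+(\mu'p'-v')+(v'-v-\gamma\mathbf 1)+(v-\mu p).$$
We obtain
$$\Big\|p'-p-\frac\gamma\mu\mathbf 1\Big\|_\infty\le\frac{qD}{25}+\frac{2\varepsilon_b}r\le\frac{qD}{25}+\frac{qD}{10}<\frac{qD}5.$$
This contradicts Lemma 4.1 (iv). □

Any finite set of directions can be aligned by a change of variables.

**Lemma 4.3** *Let $n\in\{d,d+1\}$, $u\in\mathbb R^n$ and $\beta>0$. There is an invertible matrix $T$ with the following property. If $|\langle w,u\rangle|\ge\beta\|w\|$ for all $w\in W$, then $g\circ T$ is aligned for every $g\in\mathcal R(W)$. Positive multiples of $T$ have the same property.*

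*Proof* Let $a:=\mathbf 1$ if $n=d$, and $a:=(\mathbf 1,0)$ if $n=d+1$. Take $T:=ua^\top+tI$, where $0<t\le\beta\theta/\sqrt n$ and $t\ne-\langle a,u\rangle$. Then $T$ is invertible, and
$$\Big\|\frac{T^\top w}{\langle w,u\rangle}-a\Big\|_1=\frac{t\|w\|_1}{|\langle w,u\rangle|}\le\theta.$$
Nonzero scalar factors can be absorbed into the functions $h_w$. □

**Theorem 4.1** *Let $W\subset\mathbb R^n\setminus\{0\}$ be finite. There is $c>0$, depending only on $n$ and $W$, such that the following hold for all $m\ge1$:*

(i) *if $n\ge2$, then $\sup_{f\in\mathcal F_n}E_m(f,\mathcal R(W))\ge cm^{-\alpha(n)}$;*

(ii) *if $n\ge3$, then $\sup_{K\in\mathcal K_n}H_m(K,\mathcal R(W))\ge cm^{-\alpha(n-1)}$.*

*In particular, the bounds in Theorems 3.1 and 3.2 have the exact order.*

*Proof* Take $d=n$ in (i) and $d=n-1$ in (ii). Choose $u$ orthogonal to no element of $W$, and take $T$ from Lemma 4.3 with a sufficiently small $\beta$. Let $b\ge2$ be the least integer with $M>m$. Then $M\le2^{d(d-1)}m$, so $\varepsilon_b\ge cm^{-\alpha(d)}$ by (1).

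(i) Scale $T$ so that $T([-3d,3d]^d)\subset Q$. Put $\kappa:=1/(\sqrt d\,\|T^{-1}\|)$ and $f:=\kappa F\circ T^{-1}\in\mathcal F_n$. Suppose that $g_1,\dots,g_m\in\mathcal R(W)$ satisfy $|f-\max_ig_i|\le\kappa\varepsilon_b/3$ on $Q$. The functions
$$G_i(z,t):=\kappa^{-1}g_i(Tz)-\varepsilon_b/3-t$$
are aligned and nonpositive on $K_b$. For each $x\in P$, one of them is positive at $\hat x$. Lemma 4.2 gives $m\ge M$, a contradiction.

(ii) Scale $T$, independently of $b$, so that $K:=TK_b\subset Q$. Suppose that $m$ inequalities from $\mathcal R(W)$ define a set $A$ with $d_H(A,K)\le\eta/\|T^{-1}\|$, where $\eta\le1/2$. Then $A':=T^{-1}A$ is defined by $m$ aligned inequalities, and $d_H(A',K_b)\le\eta$.

The body $K_b$ contains the unit ball centered at $o:=(0,4d^2)$. Comparing support functions gives
$$(1-\eta)(K_b-o)\subset A'-o\subset(1+\eta)(K_b-o).$$
Hence $A'':=o+(1-\eta)^{-1}(A'-o)$ satisfies $K_b\subset A''\subset K_b+C\eta B$. It is also defined by $m$ aligned inequalities.

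Since $F(z)-t$ is $\sqrt n$-Lipschitz, each $\hat x$ is at distance at least $\varepsilon_b/\sqrt n$ from $K_b$. If $\eta$ is a sufficiently small constant multiple of $\varepsilon_b$, then no $\hat x$ belongs to $A''$. Lemma 4.2 again gives the contradiction $m\ge M$. □

The functions just constructed depend on $m$. A category argument, of the kind used for polytopes in [14], shows that a typical fixed function is almost as hard for infinitely many $m$.

**Corollary 4.1** *Let $n\ge2$, and let $\omega_m>0$ tend to $0$. In the space of 1-Lipschitz convex functions on $Q$, with the uniform metric, the functions satisfying $E_m(f,\mathcal S)>\omega_mm^{-\alpha(n)}$ for infinitely many $m$ form a dense $G_\delta$ set.*

*Proof* The space is complete, and $E_m(\cdot,\mathcal S)$ is continuous. It suffices to show that, for each $k$, the open set of functions satisfying the inequality for some $m\ge k$ is dense.

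Polyhedral convex functions $\varphi$ with Lipschitz constant less than $1$ are dense, and each is affine on some cube $x_0+\rho Q\subset Q$. Let $f_m$ be the function from Theorem 4.1 (i), so that $f_m(0)=0$. For small $t>0$, the function
$$f:=\varphi+t\rho f_m((\cdot-x_0)/\rho)$$
is 1-Lipschitz and within $2t\sqrt n$ of $\varphi$ on $Q$. Restricting to the small cube gives $E_m(f,\mathcal S)\ge ct\rho m^{-\alpha(n)}$. This exceeds $\omega_mm^{-\alpha(n)}$ when $m$ is large. □

## 5 A Lower Bound without a Fixed Coordinate System

The hard function of Theorem 4.1 is separable in suitable coordinates. One might therefore hope to improve the exponent by letting each piece choose its own coordinates. We rule this out by nesting copies of $F$ with different orientations. Note that $\mathcal R_n$ contains all convex quadratics, and all real-valued convex functions that are separable in some linear coordinates.

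**Theorem 5.1** *Let $n\ge2$, $N\ge1$ and $\alpha'>\alpha(n)$. There is $c>0$, depending on $n$, $N$ and $\alpha'$, such that for all $m\ge1$,*
$$cm^{-\alpha'}\le\sup_{f\in\mathcal F_n}E_m(f,\mathcal R_N)\le Cm^{-\alpha(n)}.$$

*Proof* The upper bound follows from Theorem 3.1. For the lower bound, use the construction of Section 4 with $d=n$. Put $J:=N(n-1)$, and fix an integer $L>J$ with $\alpha(n)L/(L-J)\le\alpha'$.

Choose $u_1,\dots,u_L\in\mathbb R^n$, any $n$ of which are linearly independent. By compactness there is $\beta>0$ such that each unit vector $w$ satisfies $|\langle w,u_l\rangle|<\beta$ for at most $n-1$ indices $l$. Call $l$ *bad* for $W$ if $|\langle w,u_l\rangle|<\beta\|w\|$ for some $w\in W$. A set $W$ with at most $N$ elements has at most $J$ bad indices.

Let $T_l$ be given by Lemma 4.3 for $u_l$ and $\beta$, scaled so that $T_l(3nQ)\subset Q$. In particular, $\|T_l\|\le1$. Fix $k\ge1$ and $\kappa\in(0,1]$ such that
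$$T_l^{-1}Q\subset kQ,\qquad\kappa(\sqrt n+1)\|T_l^{-1}\|\le1\qquad(1\le l\le L).$$
None of these choices depends on $b$. Put
$$\rho:=\frac r2,\qquad\tau:=\frac{\varepsilon_b}{12\sqrt n},\qquad\eta_l:=\Big(\frac{\kappa\tau}k\Big)^l.$$
For $l=0,\dots,L$, we construct $f_l\in\mathcal F_n$ and a set $P_l\subset Q$ of $M^l$ points with the following property.

$(\ast)$ If $g\in\mathcal R(W)$ and $g\le f_l$ on $Q$, then $g>f_l-\eta_l$ at no more than $M^j$ points of $P_l$, where $j$ is the number of bad indices for $W$ in $\{1,\dots,l\}$.

Start with $f_0:=0$ and $P_0:=\{0\}$. Given $f_{l-1}$ and $P_{l-1}$, write $T:=T_l$ and put
$$h(y):=k^{-1}\big(f_{l-1}(kTy)-f_{l-1}(0)\big)+\sqrt n.$$
This function is convex and 1-Lipschitz. It is nonnegative on $Q$, and $h(y)\le\sqrt n(1+\|y\|_\infty)$ everywhere. Define
$$\Phi_x(z):=\lambda_x(z)+\tau h\Big(\frac{z-x}\rho\Big)\quad(x\in P),\qquad\Phi:=\max\Big\{F,\ \max_{x\in P}\Phi_x\Big\}.$$
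If $\|z-x\|_\infty\ge2r$, then
$$\tau h\Big(\frac{z-x}\rho\Big)\le\frac{5\sqrt n\,\tau}{2r}\|z-x\|_\infty\le\frac{qr}4\|z-x\|_\infty,$$
so $\Phi_x(z)\le F(z)$ by Lemma 4.1 (ii). If $\|z-x\|_\infty\le2r$, then $\Phi_x(z)\le F(z)+5\sqrt n\,\tau$. Using Lemma 4.1 (i) and the $4r$-separation of $P$, we conclude that
$$F\le\Phi\le F+5\sqrt n\,\tau,\qquad\Phi=\Phi_x\ \text{ on }x+\rho Q.\tag{6}$$

The convex function $\Phi$ is $(\sqrt n+1)$-Lipschitz, so $f_l:=\kappa\Phi\circ T^{-1}\in\mathcal F_n$. Put
$$\pi_x(y):=Tx+\frac\rho ky,\qquad P_l:=\bigcup_{x\in P}\pi_x(P_{l-1}).$$
Since $T^{-1}\pi_x(Q)\subset x+\rho Q$, the cubes $\pi_x(Q)$ are disjoint subsets of $Q$. By (6), $f_l\circ\pi_x-(\kappa\tau/k)f_{l-1}$ is affine on $Q$.

Let $g$ be as in $(\ast)$. The maps $\pi_x$ are homotheties, so they preserve $\mathcal R(W)$. By induction, each cube $\pi_x(Q)$ contributes at most $M^{j'}$ points, where $j'$ is the number of bad indices up to $l-1$. This proves $(\ast)$ if $l$ is bad.

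If $l$ is not bad, we show that at most one cube contributes. The function $\tilde g:=\kappa^{-1}g\circ T$ is aligned, and $\tilde g\le\Phi$ on $3nQ$. Hence
$$G(z,t):=\tilde g(z)-5\sqrt n\,\tau-t$$
is aligned and nonpositive on $K_b$. If $\pi_x(Q)$ contributes, then $\tilde g(z)>F(z)-\tau$ for some $z\in x+\rho Q$, because $\eta_l/\kappa\le\tau$. The function $F$ is affine on the segment from $x$ to $2z-x$. Convexity of $\tilde g$ and (6) give
$$(\tilde g-F)(x)\ge2(\tilde g-F)(z)-(\tilde g-F)(2z-x)>-2\tau-5\sqrt n\,\tau.$$
Thus $G(\hat x)>\varepsilon_b-(2+10\sqrt n)\tau\ge0$. By Lemma 4.2 this happens for at most one $x$, which completes the induction.

Finally, let $b\ge2$ be the least integer with $M^{L-J}>m$. Suppose that a maximum of $m$ members of $\mathcal R_N$ is within $\eta_L/3$ of $f_L$ on $Q$. Subtracting $\eta_L/3$ from each piece and applying $(\ast)$ gives $M^L\le mM^J$, a contradiction. By (1) and the choice of $b$,
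$$E_m(f_L,\mathcal R_N)\ge\eta_L/3\ge cM^{-L\alpha(n)}\ge cm^{-\alpha(n)L/(L-J)}\ge cm^{-\alpha'}.\qquad\square$$

For comparison, we record two elementary situations in which a whole dimension is saved. They show that Theorem 4.1 (i) depends both on the absence of strong convexity in the target and on the convexity of the pieces.

**Proposition 5.1** *Let $n\ge2$ and $f\in\mathcal F_n$. Then the following hold:*

(i) *if $f-\frac\gamma2\|\cdot\|^2$ is convex on $Q$ for some $\gamma>0$, then $E_m(f,\mathcal S)\le C\gamma^{-1}m^{-2/(n-1)}$;*

(ii) *some maximum of $m$ separable functions, not necessarily convex, is within $Cm^{-2/(n-1)}$ of $f$ on $Q$.*

*Proof* (i) Let $\bar f$ equal $f$ on $Q$ and $+\infty$ elsewhere. Let $x\in Q$ and $p\in\partial f(x)\subset B$. Strong convexity gives $p+\sqrt{2\gamma\varepsilon}\,B\subset\partial_\varepsilon\bar f(x)$. Choose $m$ segments parallel to $e_1$ whose union comes within $Cm^{-1/(n-1)}$ of every point of $B$, and apply Lemma 3.1 to $\bar f$.

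(ii) Apply (i) to the restriction of $(f+\frac12\|\cdot\|^2)/(1+\sqrt n)$ to $Q$. Then rescale, and subtract $\frac12\|\cdot\|^2$ from each piece. □

**Example 5.1** Let $d=2$. Then $\sigma_1(x)=qx$ and $\sigma_2(x)=x$ on $X$. The function $F$ is affine on $b^2$ squares of side $q/2$. On the square centered at $(a_1q,a_2q)$, its gradient is $(a_1q^2,a_2q)$.

Two of these gradients differ horizontally if their digits $a_2$ agree. Otherwise they differ at least four times as much vertically as horizontally. No difference is close in direction to $(1,1)$, which is the obstruction used in Lemma 4.2. After the fixed change of variables of Lemma 4.3, each of the $b^2$ flat pieces needs its own separable convex inequality at an accuracy of order $b^{-3}$.

Together with Theorem 3.2, this shows that approximating compact convex subsets of $[-1,1]^3$ within $\varepsilon$ takes $\Theta(\varepsilon^{-2/3})$ separable convex inequalities in the worst case. With linear inequalities the number is $\Theta(\varepsilon^{-1})$.

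## 6 Conclusions

We have determined, in fixed dimension and without auxiliary variables, the cost of replacing a convex constraint by separable convex ones. The exact worst-case order is $m^{-1/n-1/(n-1)}$ for 1-Lipschitz convex functions on $[-1,1]^n$, $n\ge2$. It is $m^{-1/(n-1)-1/(n-2)}$ for compact convex subsets of $[-1,1]^n$, $n\ge3$, while four inequalities give an exact description in the plane. Adding finitely many fixed ridge directions changes only the constants.

When each piece chooses a bounded number of its own directions, we have determined the exponent for functions. The exact order in that model, and its analogue for sets, remain open.
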